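# The three-term Hestenes–Stiefel method based on the secant condition can stall on convex quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** L. Zhang proposed a three-term Hestenes–Stiefel method with a parameter $\rho$, which generates sufficient descent directions and was stated to converge on strongly convex functions. We show that this statement is false for every $\rho\in(0,1]$. On every strongly convex quadratic whose Hessian is not a multiple of the identity, and from almost every starting point, there are arbitrarily accurate line search steps with which the method converges to a nonstationary point. For $\rho=1$ and simple eigenvalues $\lambda_1>\lambda_2>\cdots$, we find a sharp threshold. Suppose that the relative line search error is eventually a constant $\tau$ with $0<|\tau|<1$. Failure that is stable under perturbation occurs if $\tau>(\lambda_1-\lambda_2)/(3\lambda_1+\lambda_2)$, while failure is confined to a null set if the reverse strict inequality holds.

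**Mathematical subject classification:** 90C30, 65K05, 37D10.

**Key words:** HS method, sufficient descent, nonstationary limit, power iteration.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$. We minimize $f$ by iterations $x_{k+1}=x_k+\alpha_kd_k$ and write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The strong Wolfe conditions, with $0<\delta<\sigma<1$, are

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|. \tag{1.1}$$

Starting from the conjugacy condition of Dai and Liao [2], Zhang [14] derived a two-term and a three-term descent version of the Hestenes–Stiefel (HS) method [5]. The three-term version (Algorithm 2.2 in [14]) takes $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{d_k^Ty_k}d_k+\left(\rho\frac{\|g_{k+1}\|^2}{g_{k+1}^Ty_k}-1\right)\frac{g_{k+1}^Td_k}{d_k^Ty_k}y_k, \tag{1.2}$$

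where $\rho\in[0,1]$. The case $\rho=0$ is the method of Zhang, Zhou and Li [15]. In [14], convergence on strongly convex functions is proved for the two-term version, and the same argument is said to apply to (1.2).

For $\rho>0$, however, (1.2) has a pole at $g_{k+1}^Ty_k=0$. On a quadratic, only one stepsize per iteration meets the pole, so it may look harmless. We ask whether the iterates can be attracted to the pole, and what the method computes if they are. We obtain three results.

1. If a strong Wolfe run on a strongly convex $C^2$ function misses the minimizer, its directions asymptotically follow a power iteration. At every cluster point the gradient is orthogonal to an eigenvector of the Hessian (Theorem 3.1).
2. Let $0<\rho\le1$ and $\delta<1/2$. On every strongly convex quadratic with a nonscalar Hessian, almost every starting point admits a strong Wolfe run with a nonstationary limit (Theorem 4.4).
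3. For $\rho=1$, quadratics with simple eigenvalues, and eventually constant line search errors, stable failure has a sharp threshold. It depends on the gap between the two largest eigenvalues and on no other eigenvalue (Theorem 5.2).

The two-term results of [14] are not affected.

Nonconvergence of line search methods has been studied by Powell [12], Mascarenhas [8], Jarre and Toint [6] and Diao [3]. Their examples use specially constructed nonquadratic functions. The Polak–Ribière–Polyak method can also fail on a strongly convex function by producing an ascent direction; see [4]. Here the function is an arbitrary nonscalar strongly convex quadratic, and every direction satisfies the sufficient descent condition.

The closest phenomenon known to us is the jamming of the Fletcher–Reeves method [11], in which short steps lead to further short steps. Under (1.1) with $\sigma<1/2$, that jamming slows the method but does not prevent convergence on strongly convex functions. Denominators like the one in (1.2) also occur in the family of Narushima, Yabe and Ford [9]. We know of no earlier study of the iteration near this pole.

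Section 2 rewrites the method in a form without a pole. Sections 3, 4 and 5 prove the three results, and Section 6 applies the analysis to two examples.

## 2 A new form of the method

From now on $0<\rho\le1$. For a strongly convex function, the stepsize is determined by the *line search error*

$$\tau_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}.$$

We always take $|\tau_k|<1$. Put $t(\tau)=\rho\tau/(1-\tau)$ and $t_k=t(\tau_k)$. Then (1.2) reads

$$d_{k+1}=-\left(I-\frac{d_ky_k^T-y_kd_k^T}{d_k^Ty_k}\right)g_{k+1}-t_k\frac{\|g_{k+1}\|^2}{g_{k+1}^Ty_k}y_k. \tag{2.1}$$

Since $d_ky_k^T-y_kd_k^T$ is skew-symmetric,

$$g_{k+1}^Td_{k+1}=-(1+t_k)\|g_{k+1}\|^2,\qquad 1+t_k>\tfrac12. \tag{2.2}$$

A step is *legal* if $d_k$ is a descent direction and $g_{k+1}^Ty_k\ne0$. A *run* is an infinite sequence of legal steps. A run *stalls* if it converges to a nonstationary point.

Now let $f(x)=\frac12x^TAx$, where $A$ is symmetric positive definite. The stepsize is $1-\tau_k$ times the exact one, and

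$$f(x_{k+1})-f(x_k)=\tfrac12(1+\tau_k)\alpha_kg_k^Td_k.$$

Thus (1.1) is equivalent to $|\tau_k|\le\sigma$ and $\tau_k\ge2\delta-1$.

The step depends only on the *state* $(g,[d])$, where $[d]$ is the line spanned by $d$. States form the connected manifold $X=(\mathbb R^n\setminus\{0\})\times\mathbb{RP}^{n-1}$, where $n\ge2$. Write

$$e=g^Td,\qquad a=d^TAd,\qquad M_d=I-\frac{dd^TA-Add^T}{a}.$$

A step with error $\tau$ gives

$$g'=g-(1-\tau)\frac eaAd,\qquad h:=g'^TAd. \tag{2.3}$$

It is legal when $e\ne0$ and $h\ne0$. For $e\ne0$, this excludes only one value of $\tau$.

If $\tau\ne0$, multiplying (2.1) by a scalar shows that the new direction spans the same line as

$$d'=Ad+\frac{q}{\|g'\|^2}M_dg',\qquad q=\frac ht. \tag{2.4}$$

We have $g'^Td=\tau e$ and $g'^Td'=(1+t)q$. The first identity shows that $g'\ne0$. The second shows that $d'\ne0$, since $d'=Ad$ when $q=0$. Hence (2.3)–(2.4) define a real analytic map $T_\tau:X\to X$. It commutes with scaling of $g$, and it is unchanged by scaling of $A$.

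Unless stated otherwise, $A$ has simple eigenvalues $\lambda_1>\dots>\lambda_n>0$ with orthonormal eigenvectors $v_1,\dots,v_n$. Superscripts in parentheses denote coordinates in this basis.

Let $v=v_j$, and scale $A$ so that $Av=v$. Near $[d]=[v]$ we use coordinates $(b,p,e)$. Here $b$ is the projection of $g$ onto $v^\perp$, $d=v+p$ with $p\perp v$, and $e=g^Td$.

**Lemma 2.1.** *Let $\tau\ne0$. Every state $(b,[v])$ with $0\ne b\perp v$ is a fixed point of $T_\tau$. For $\|b\|=1$, the derivative there is the direct sum of the identity in $b$ and the invertible map*

$$L(p,e)=\big(Ap+qb,\ (1+t)q\big),\qquad q=\frac{\tau e-b^T(I-A)p}{t}. \tag{2.5}$$

*Moreover, preimages of null sets under $T_\tau$ are null.*

**Proof.** We have $b'=b-(1-\tau)(e/a)Ap$, $M_d=I+O(\|p\|)$, and

$$h=g'^Td-g'^T(I-A)p=\tau e-b'^T(I-A)p. \tag{2.6}$$

Substitution in (2.4) gives the fixed points and (2.5). If $L(p,e)=0$, then successively $q=0$, $p=0$ and $e=0$. So the analytic map $T_\tau$ has an invertible derivative at one point, and hence almost everywhere. This gives the last assertion. ∎

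## 3 Convergence properties

We use Zoutendijk's theorem [16]. If $f$ is bounded below, its gradient is Lipschitz on the initial level set (here convex), and descent directions are used with (1.1), then $\sum_k(g_k^Td_k)^2/\|d_k\|^2<\infty$.

**Theorem 3.1.** *Let $f\in C^2(\mathbb R^n)$ be strongly convex. Consider a run satisfying (1.1), with any initial descent direction, that does not converge to the minimizer.*

*(i) At each cluster point, the gradient is nonzero and orthogonal to an eigenvector of the Hessian.*

*(ii) If $f$ is a quadratic with simple eigenvalues, then $(g_k,[d_k])\to(b,[v_j])$ for some $j$ and some $0\ne b\perp v_j$.*

**Proof.** The iterates lie in a compact convex level set, on which $\mu I\preceq\nabla^2f\preceq\Lambda I$ for some $\mu>0$ and $\Lambda$. Since $f(x_k)$ decreases and does not tend to the minimum, $\inf_k\|g_k\|>0$.

Put $u_k=d_k/\|d_k\|$ and $\varepsilon_k=1/\|d_k\|$. By (2.2) and Zoutendijk's theorem, $\sum\varepsilon_k^2<\infty$. Also

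$$g_k^Tu_k=O(\varepsilon_k),\qquad \mu\|s_k\|\le u_k^Ty_k\le2|g_k^Tu_k|=O(\varepsilon_k).$$

The matrix in (2.1) has norm at most $1+2\Lambda/\mu$. So $d_{k+1}$ is a multiple of $y_k$ plus a bounded vector. If $H_k$ is the mean Hessian on the step, it follows that

$$u_{k+1}=\pm\frac{H_ku_k}{\|H_ku_k\|}+O(\varepsilon_{k+1}). \tag{3.1}$$

(i) Take a subsequence along which $(x_k,u_k)\to(\bar x,u)$, and let $H=\nabla^2f(\bar x)$. For each fixed $i\ge0$, along this subsequence $x_{k+i}\to\bar x$ and $[u_{k+i}]\to[H^iu]$. Therefore $g(\bar x)^TH^iu=0$ for all $i$. The span of the vectors $H^iu$ is invariant under $H$, so it contains an eigenvector.

(ii) Let $j$ be the least index for which $u_k^{(j)}\not\to0$, and put $r_k=|u_k^{(j)}|$. If $j=n$, then $r_k\to1$. Otherwise (3.1) gives

$$r_{k+1}\ge\phi(r_k)-o(1),\qquad \phi(r)=\frac{\lambda_jr}{\sqrt{\lambda_j^2r^2+\lambda_{j+1}^2(1-r^2)}}.$$

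The function $\phi$ is continuous and increasing, and $\phi(r)>r$ on $(0,1)$. Since $\limsup r_k>0$, we again get $r_k\to1$.

For $i\ne j$, the ratios $p_k=u_k^{(i)}/u_k^{(j)}$ are eventually bounded and satisfy

$$p_{k+1}=(\lambda_i/\lambda_j)p_k+O(\varepsilon_{k+1}).$$

Summing this recursion forward if $\lambda_i<\lambda_j$, and backward otherwise, shows that $(p_k)$ is square summable. Thus $s_k^{(i)}=O(\varepsilon_k|p_k|)$ is summable, and $g_k^{(i)}$ converges. Finally, $g_k^Tu_k\to0$ gives $g_k^{(j)}\to0$. ∎

In the plane, the condition in (i) says that the gradient is itself an eigenvector of the Hessian. Such points form the gradient extremals of $f$; see [1].

## 4 Failure from almost every starting point

Exact conjugate gradient steps end at the minimizer. We show that small errors can instead make the final gradient a small vector of any chosen direction. We use this freedom to remove one eigenvector at a time, and then enter a stable curve in the remaining plane.

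Let $E_m=\operatorname{span}\{v_1,\dots,v_m\}$, and let $X_m$ be the set of states with $g,d\in E_m$. This set is invariant under the iteration.

Suppose that $g_0\in E_m$ has $m$ nonzero coordinates and $d_0=-g_0$. With zero errors the method is the linear conjugate gradient method, and it stops after exactly $m$ steps. Its last direction is orthogonal to $Ag_0,\dots,A^{m-1}g_0$. By Lagrange's interpolation identity, this direction is proportional to the vector $d(g_0)$ given by

$$d(g_0)^{(i)}=\frac{1}{\lambda_i\,g_0^{(i)}\prod_{l\le m,\ l\ne i}(\lambda_i-\lambda_l)}. \tag{4.1}$$

The map $g_0\mapsto d(g_0)$ is a diffeomorphism of the set of vectors with nonzero coordinates.

**Lemma 4.1.** *For almost every $g_0\in E_m$, the matrix $J=\partial g_m/\partial(\tau_0,\dots,\tau_{m-1})$ at zero errors is invertible.*

**Proof.** The determinant is rational in $g_0$, so one example suffices. We use induction on $m$, for all spectra simultaneously. If $m=1$, then $g_1=\tau_0g_0$.

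For $m>1$, let $B$ be the restriction of $A$ to $F=\operatorname{span}\{v_2,\dots,v_m\}$. Choose $\hat g\in F$ with nonzero coordinates whose Jacobian $\hat J$ for $B$ is invertible, and take $g_0=\hat g+\epsilon v_1$.

Write $g=g_{m-1}$, $d=d_{m-2}$ and $d_+=d_{m-1}$. Both $g$ and $d$ are analytic in $(\epsilon,\tau_0,\dots,\tau_{m-2})$ near zero. At zero errors, the conjugate gradient polynomials are even in $\epsilon$, so

$$g=\epsilon cv_1+O(\epsilon^2),\qquad d_+=-\epsilon cv_1+O(\epsilon^2),\qquad c=\prod_{i=2}^m(1-\lambda_1/\lambda_i)\ne0.$$

Let $\partial$ be the derivative in one of $\tau_0,\dots,\tau_{m-2}$, taken at zero errors with $\epsilon\ne0$ fixed. As $\epsilon\to0$, $\partial g$ tends to the corresponding column $\xi$ of $\hat J$. At zero errors we have $g^Td=0$ and $g^Ty_{m-2}=\|g\|^2$. Hence (1.2) gives

$$\partial d_+=-\partial g+\partial\left(\frac{g^TAd}{a}d\right)-(1-\rho)\frac{\partial(g^Td)}{a}Ad\ \longrightarrow\ -K\xi,$$

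where

$$K=I-\hat d\hat d^TB+(1-\rho)B\hat d\hat d^T,$$

and $\hat d$ is the limit of $d$, scaled so that $\hat d^TB\hat d=1$.

Next, $g_m=g+\alpha Ad_+$, where $\alpha\to1/\lambda_1$ and $\partial\alpha=O(1/\epsilon)$. The $F$-component of $Ad_+$ is $O(\epsilon^2)$. So the $F$-component of $\partial g_m$ tends to $(I-BK/\lambda_1)\xi$, while its $v_1$-component stays bounded. The last column of $J$ is $g$. Therefore

$$\epsilon^{-1}\det J\to\pm c\,\det(I-BK/\lambda_1)\det\hat J.$$

Put $\omega_i=\hat d^TB^i(\lambda_1I-B)^{-1}\hat d>0$. The determinant formula for a rank-two update gives

$$\frac{\det(\lambda_1I-BK)}{\det(\lambda_1I-B)}=\det\begin{pmatrix}1+\omega_2&-(1-\rho)\omega_3\\ \omega_1&1-(1-\rho)\omega_2\end{pmatrix}=1+\rho\omega_2+(1-\rho)(\omega_1\omega_3-\omega_2^2).$$

This is positive by the Cauchy–Schwarz inequality. So $\det J\ne0$ for small $\epsilon\ne0$. ∎

Fix $\sigma_0\in(0,1)$. A state is *reachable* from another if finitely many legal steps with errors in $(-\sigma_0,\sigma_0)$ lead to it.

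Call $S\in X_m$ *regular with last direction $[d]$* if some choice of $m$ such errors, starting from $S$, has the following properties:

- the first $m-1$ steps are legal;
- $[d_{m-1}]=[d]$ and $g_m=0$;
- the derivative of $g_m$ in the $m$ errors is invertible.

**Lemma 4.2.** *Let $\bar S\in X_m$ be regular with last direction $[\bar d]$. Then every nearby $S\in X_m$ is regular, with a last direction $[d(S)]$ that is analytic in $S$ and equals $[\bar d]$ at $\bar S$.*

*If $\bar g\in E_m$ and $\bar g^TA\bar d\ne0$, there is an analytic map $D(S,g,\epsilon)$ near $(\bar S,\bar g,0)$ such that $D(S,g,0)=M_{d(S)}g$ and, for $\epsilon\ne0$, the state $(\epsilon g,[D(S,g,\epsilon)])$ is reachable from $S$.*

**Proof.** By the implicit function theorem, the equation $g_m=\epsilon g$ determines the errors analytically in $(S,\epsilon g)$. Taking $\epsilon=0$ proves the first assertion.

Let $d$ be the resulting direction $d_{m-1}$. For $\epsilon\ne0$ the last step is legal, and (2.1) gives

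$$-\frac{d_m}{\epsilon}=M_dg+t_{m-1}\frac{\|g\|^2}{g^TAd}Ad=:D.$$

At $\epsilon=0$ we have $g_m=0$, so $\tau_{m-1}=t_{m-1}=0$. ∎

Scale $A$ so that $\lambda_1=1$, and put $\lambda=\lambda_2$. Up to scaling of $g$, states of $X_2$ near $(v_2,[v_1])$ have coordinates $(p,e)\in\mathbb R^2$, defined by

$$g^{(2)}=1,\qquad d=v_1+pv_2,\qquad e=g^Td.$$

**Lemma 4.3.** *Let $W$ be a $C^1$ curve through the origin of the $(p,e)$-plane, tangent there to neither $e=0$ nor $p=e$. For almost every $g_0\in\mathbb R^n$, a point of $W\setminus\{0\}$ is reachable from $(g_0,[g_0])$, up to scaling of $g$.*

**Proof.** Call a state *good* if such a point is reachable from it. We prove the following for $m=2,\dots,n$.

> $(P_m)$ There is an open set $\mathcal D_m\subset E_m$ of full measure such that every regular state of $X_m$ with last direction $[d]$, $d\in\mathcal D_m$, is good.

By (4.1) and Lemmas 4.1 and 4.2, $(P_m)$ implies:

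> $(Q_m)$ For almost every $g\in E_m$, the state $(g,[g])$ is interior to the set of good states of $X_m$.

The lemma follows from $(Q_n)$.

*Step 1: $m=2$.* Let $\mathcal D_2=\{d:d^{(1)}d^{(2)}\ne0\}$, and take a regular state with last direction $d\in\mathcal D_2$. Then

$$M_d=\begin{pmatrix}1&s\\-s&1\end{pmatrix},\qquad s=\frac{(1-\lambda)d^{(1)}d^{(2)}}{a}\ne0. \tag{4.2}$$

The vector $\bar g=(1,s)$ satisfies $[M_d\bar g]=[v_1]$ and

$$\bar g^TAd=d^{(1)}\big(1+\lambda(1-\lambda)(d^{(2)})^2/a\big)\ne0.$$

Apply Lemma 4.2 with a small fixed $\epsilon\ne0$, and invert $g\mapsto D$. Up to scaling, we reach all states $(g(p),[v_1+pv_2])$ with $p$ small. Here $g(p)$ is analytic and $g(0)=(e_0,1)$, with $e_0\ne0$.

Take one more step, regarding $q$ as a free parameter. By (2.6), the equation $h=t(\tau)q$ becomes

$$\tau e-(1-\lambda)g'^{(2)}p-t(\tau)q=0.$$

Its $\tau$-derivative at $(p,q,\tau)=0$ is $e_0$. It therefore has an analytic solution $\tau(p,q)$ with $\tau(0,0)=0$. If $pq\ne0$, then $\tau\ne0$ and $h\ne0$, so the step is legal.

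By (2.4), the new coordinates are

$$(p',e')=(\lambda p+q,\ q)+O(p^2+q^2).$$

This is a local diffeomorphism. It maps the two axes to curves tangent to $e'=0$ and to $p'=e'$. Every point near the origin and off these curves is reachable. Such points include points of $W\setminus\{0\}$, which proves $(P_2)$.

We need one further fact in the plane. From almost every state of $X_2$, an exact step is legal and produces a conjugate direction in $\mathcal D_2$. A second exact step then gives $g_2=0$. The Jacobian determinant in the two errors is rational in the state, and it is not identically zero by Lemma 4.1. Hence *almost every state of $X_2$ is interior to the good states.*

*Step 2: removing one eigenvector.* Let $m\ge3$, and take a regular state whose last direction $d$ has $m$ nonzero coordinates. Put $u=(A-\lambda_mI)d\in E_{m-1}$. For $g\in E_{m-1}$,

$$(M_dg)^{(m)}=-d^{(m)}g^Tu/a.$$

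Suppose that $\bar g\in E_{m-1}\cap u^\perp$ and $\bar g^Td\ne0$. Then $\bar g^TAd=\lambda_m\bar g^Td\ne0$, so Lemma 4.2 applies. By the implicit function theorem, for small $\epsilon$ the equation $D^{(m)}=0$ has a solution $g\in E_{m-1}$ near $\bar g$.

Thus, up to scaling, we reach states that lie exactly in $X_{m-1}$ and are arbitrarily close to

$$(\bar g,[M_d\bar g]),\qquad M_d\bar g=\bar g+\frac{\bar g^Td}{a}u. \tag{4.3}$$

The projection of $d$ onto $E_{m-1}$ is not parallel to $u$. So vectors with $\bar g^Td\ne0$ are dense in $E_{m-1}\cap u^\perp$, and the conclusion holds for every nonzero $\bar g$ in this space.

Let $\mathcal D_m$ consist of those $d$, with nonzero coordinates, for which some state (4.3) is interior to the good states of $X_{m-1}$. This set is open. It remains to show that it has full measure.

*Step 3: $m=3$.* Scale $d$ so that $d^{(1)}=1$, and take $\bar g=(-u^{(2)},u^{(1)})$. Up to scaling, the state (4.3) is determined by the slope of $u$ and the tangent of the angle between $\bar g$ and $M_d\bar g$. These numbers are

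$$\frac{\lambda_2-\lambda_3}{\lambda_1-\lambda_3}d^{(2)},\qquad \frac{(\lambda_1-\lambda_2)d^{(2)}}{\lambda_1+\lambda_2(d^{(2)})^2+\lambda_3(d^{(3)})^2}.$$

They form local coordinates in $(d^{(2)},d^{(3)})$ when $d^{(2)}d^{(3)}\ne0$. The last assertion of Step 1 now gives $(P_3)$.

*Step 4: $m\ge4$.* Write $d=d(g_0)$ as in (4.1), and take $\bar g=A(A-\lambda_mI)g_0\in E_{m-1}$. Since $d$ is orthogonal to $Ag_0$, $A^2g_0$ and $A^3g_0$, the vector $\bar g$ is orthogonal to both $d$ and $Ad$. So (4.3) is the state $(\bar g,[\bar g])$.

The linear map $g_0\mapsto\bar g$ is onto $E_{m-1}$. Hence $(Q_{m-1})$ gives $(P_m)$. ∎

**Theorem 4.4.** *Let $A$ be any symmetric positive definite matrix that is not a multiple of the identity. Let $0<\rho\le1$, $0<\delta<1/2$ and $\delta<\sigma<1$. For almost every $x_0$, there is a run of (1.2) on $\frac12x^TAx$, with $d_0=-g_0$, that satisfies (1.1) and stalls. Its errors can be taken smaller in modulus than any prescribed positive number, and eventually constant.*

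**Proof.** A run stays in the span of the projections of $g_0$ onto the eigenspaces of $A$. On this span the eigenvalues are simple, and the coordinates of $g_0$ are the lengths of the projections. So we may assume that $A$ has simple eigenvalues and $n\ge2$. Take $\sigma_0<\min\{\sigma,1-2\delta\}$ as small as desired.

In the $(p,e)$-plane, $T_\tau$ fixes the origin. By (2.5), its derivative there satisfies

$$\det L=\frac{\lambda(1+t)\tau}{t},\qquad \operatorname{tr}L=\lambda+\frac{(1+t)\tau-(1-\lambda)}{t}.$$

As $\tau\downarrow0$, the determinant tends to $\lambda/\rho$ and the trace tends to $-\infty$. For a small fixed $\tau\in(0,\sigma_0)$, the origin is therefore a saddle with a stable eigenvalue $z\in(-1,0)$. Its eigenvector satisfies

$$\frac pe=\frac{z}{(1+t)(z-\lambda)}\in(0,1).$$

By the stable manifold theorem [13], there is a $C^1$ curve $W$ tangent to this eigenvector. The map $T_\tau$ sends $W$ injectively into itself, and orbits on $W$ tend geometrically to the origin. Shrink $W$ so that $e\ne0$ on $W\setminus\{0\}$.

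By Lemma 4.3, from almost every $x_0$ we reach $W\setminus\{0\}$. Continue with the constant error $\tau$. Every later state has $e\ne0$. Since $g'^Td'=(1+t)h/t$, every later step is legal.

Each step multiplies the unscaled coordinate $g^{(2)}$ by $1-(1-\tau)\lambda ep/a$. These factors are nonzero and tend to $1$ geometrically. So $g_k$ tends to a nonzero multiple of $v_2$. ∎

## 5 The threshold for stable failure

The runs just constructed follow the stable curve of a saddle, so they need carefully chosen steps. We now determine when failure survives perturbation.

We take $\rho=1$, the value that performed best in the tests of the two-term version in [14]. In the notation of Lemma 2.1, with $\|b\|=1$, put

$$\Gamma=b^T(I-A)(I+A)^{-1}b.$$

**Lemma 5.1.** *Let $\rho=1$ and $\tau\ne0$. The spectral radius of $L$ is less than $1$ if $v=v_1$ and $\Gamma<2t$. It is greater than $1$ if $v\ne v_1$ or $\Gamma>2t$.*

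**Proof.** Put $w=e/(1+t)$, $c=(I-A)b$ and $\ell=(I+A)^{-1}b$. Since $\tau(1+t)=t$, the map $L$ becomes

$$w'=w-c^Tp/t,\qquad p'=Ap+w'b.$$

Define the quadratic form

$$V=p^T(I-A^2)p+2tww'=(p-w\ell)^T(I-A^2)(p-w\ell)+(2t-\Gamma)w^2.$$

With a double prime denoting two steps, $t(w''-w)=-c^T(p+p')$. Also

$$2w'b=(I+A)(p'-p)+(I-A)(p'+p).$$

These identities give

$$V'-V=-\|(I-A)(p+p')\|^2. \tag{5.1}$$

Extend $V$ as a Hermitian form. For an eigenvector with eigenvalue $z$,

$$(|z|^2-1)V=-|1+z|^2\|(I-A)p\|^2.$$

Here $z\ne0$. Also $p\ne0$, since $p=0$ would force $w=0$. So $|z|=1$ implies $z=-1$. The eigenvector equations then give $p=w\ell$ and $\Gamma=2t$.

If $v=v_1$ and $\Gamma<2t$, the form $V$ is positive definite. Hence every eigenvalue has modulus less than $1$.

If $v\ne v_1$ or $\Gamma>2t$, the form $V$ takes a negative value. By (5.1), $V$ stays below a negative constant along the corresponding orbit. Suppose that the spectral radius is at most $1$.

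When $\Gamma\ne2t$, every orbit tends to zero, which is a contradiction.

When $\Gamma=2t$, the eigenvector $\xi=(\ell,1)$ spans the kernel of $V$. The eigenvalue $-1$ is simple: if $(L+I)\zeta=\xi$, then $V(L\zeta)=V(\zeta)$ while $p+p'=\ell\ne0$, contrary to (5.1). Every orbit therefore approaches the line $\mathbb R\xi$, and $V\to0$ along it. This is again a contradiction. ∎

**Theorem 5.2.** *Let $\rho=1$, and let $f(x)=\frac12x^TAx$ have simple eigenvalues $\lambda_1>\dots>\lambda_n>0$, where $n\ge2$. Let $0<|\tau|<1$, and put*

$$\tau_c=\frac{\lambda_1-\lambda_2}{3\lambda_1+\lambda_2}.$$

*All runs below start with $d_0=-g_0$.*

*(i) Suppose that $\tau>\tau_c$, and fix $\sigma_0\in(0,1)$. For almost every $x_0$, there are $N$, errors $\bar\tau_0,\dots,\bar\tau_{N-1}\in(-\sigma_0,\sigma_0)$, and $\eta>0$ with the following property. Put $\bar\tau_k=\tau$ for $k\ge N$. Every run that starts within $\eta$ of $x_0$ and has $\sup_k|\tau_k-\bar\tau_k|<\eta$ stalls.*

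*The same holds for $f+\varphi$, whenever $\varphi\in C^3(\mathbb R^n)$ has its derivatives of orders $1$, $2$ and $3$ bounded by $\eta$.*

*(ii) Suppose that $\tau<\tau_c$, and let $N\ge n$. For almost every $(x_0,\tau_0,\dots,\tau_{N-1})\in\mathbb R^n\times(-1,1)^N$, continuing with $\tau_k=\tau$ for $k\ge N$ defines a run that converges to the minimizer.*

**Proof.** For $v=v_1$, the least value of $\Gamma$ is $(\lambda_1-\lambda_2)/(\lambda_1+\lambda_2)$, attained at $b=v_2$. The increasing function $2t(\tau)$ equals this value exactly at $\tau=\tau_c$.

(i) By Lemma 5.1 and scaling, $L$ has spectral radius less than $1$ at each state $(cv_2,[v_1])$ with $c\ne0$. Choose a norm on $\zeta=(p,e)$ in which $L$ is a contraction.

All states with $\zeta=0$ are fixed, for all nearby errors. So there are $\nu<1$ and $C$ such that

$$\|\zeta'\|\le\nu\|\zeta\|,\qquad \|b'-b\|\le C\|\zeta\| \tag{5.2}$$

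for all states near $(cv_2,[v_1])$ and all errors near $\tau$. Summing (5.2) shows that every run entering a smaller neighborhood $U$, and using such errors thereafter, converges with $b_\infty\ne0$. These neighborhoods can be chosen compatibly with scaling of $g$.

Apply Lemma 4.3 with $W$ a short segment of the line $p=0$. From almost every $x_0$, finitely many legal steps lead into such a neighborhood $U$. By continuity, so do all nearby starting points and errors.

For $f+\varphi$, define $\alpha$ by $g(x+\alpha d)^Td=\tau g(x)^Td$. In (2.3)–(2.4), replace $A$ by the mean Hessian on the step. As $\eta\to0$, the resulting map converges to $T_\tau$ in $C^1$ near the fixed point.

The leading eigenvector of the perturbed Hessian is $v_1+\pi(x)$, where $\pi(x)\perp v_1$ and $\pi$ is small in $C^1$. Use the coordinate $\zeta=(p-\pi(x),\,g(x)^Td)$. The states with $\zeta=0$ are again fixed, since there $\alpha=h=0$. Hence (5.2) persists with slightly larger constants, and the same argument applies.

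(ii) By Lemma 5.1, the derivative of $T_\tau$ at every fixed point $(b,[v_j])$ is invertible and has an eigenvalue outside the closed unit disc.

We follow the argument used for saddle points in [7, 10]. By the center-stable manifold theorem [13, Theorem III.7], each such fixed point has a neighborhood with the following property: the states whose forward orbits stay in it lie in a $C^1$ submanifold of positive codimension.

Countably many such neighborhoods cover these fixed points. By Theorem 3.1(ii), a run with constant error $\tau$ that misses the minimizer eventually stays in one of them. The states that give an illegal step also form a null set. By Lemma 2.1, almost every state in $X$ therefore starts a run that converges to the minimizer.

It remains to impose $d_0=-g_0$. Consider the rational map

$$\Psi(g_0,\tau_0,\dots,\tau_{n-1})=(g_n,[d_n]).$$

We claim that its image contains an open set.

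With $\lambda_1=1$ and $p\perp v_1$, we have

$$M_{v_1+p}v_1=v_1-(I-A)p+O(\|p\|^2).$$

So the analytic map $[d]\mapsto[M_dv_1]$ has full rank at $[v_1]$, and hence almost everywhere. By (4.1), $g_0\mapsto[M_{d(g_0)}v_1]$ is a submersion at almost every $g_0$.

Choose such a $g_0$ that also satisfies Lemma 4.1, and apply Lemma 4.2 with $\bar g=v_1$. For small $\epsilon\ne0$, the map $(g_0,g)\mapsto(\epsilon g,[D])$ is a submersion with values in the image of $\Psi$. This proves the claim.

By Sard's theorem, $\Psi$ has rank $2n-1$ somewhere. Being rational, it has that rank almost everywhere, so its preimages of null sets are null. Lemma 2.1 and Fubini's theorem handle the steps $n,\dots,N-1$. ∎

**Remark 5.3.** Suppose that $\tau_c<\tau<\sigma$ and $\delta<1/2$. For small $\sigma_0$ and $\eta$, all the runs in (i) satisfy (1.1). On the quadratic, each step excludes only one value of the error. So independent, continuously distributed errors drawn from the intervals in (i) produce a stalling run with probability one.

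## 6 Applications

**Example 6.1.** We always have $\tau_c<1/3$, and $\tau_c$ is small when the two largest eigenvalues are close. For the discrete Laplacian $A=\operatorname{tridiag}(-1,2,-1)$, we have $\lambda_j=2+2\cos(j\pi/(n+1))$, so

$$\tau_c\sim\frac{3\pi^2}{16n^2}.$$

For $n=1000$, steps that are short by two parts in a million already make some nonstationary points attracting.

The construction in Section 4 stalls close to the minimizer. The next example stalls far from it, and uses the same error in every step.

**Example 6.2.** Take $\rho=1$, $A=\operatorname{diag}(1,1/10)$, $x_0=(1,10)$ and $\tau_k=0.9$ for all $k$. These steps satisfy (1.1) with $\sigma=0.9$, and $t=9$.

Write $g=b(\xi,1)$ and $[d]=[(1,p)]$. The first step gives $b_1=54/55$, $\xi_1=5/6$ and $0.10<p_1<0.11$.

Suppose that $0<\xi\le5/6$ and $0\le p\le\xi/5$. Scaling $b$ to $1$, we have

$$g'=\left(\xi-\frac{\xi+p}{10a},\ 1-\frac{p(\xi+p)}{100a}\right),\qquad a=1+\frac{p^2}{10}.$$

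It follows that

$$1-0.0024\xi^2\le b'\le1,\qquad 0.88\xi\le\xi'\le0.91\xi,\qquad 0<h/b'\le0.93\xi.$$

In particular, the step is legal. In (4.2) we have $0\le s\le0.15$. Thus (2.4) gives $d'^{(1)}\ge1$ and

$$0\le p'\le\frac p{10}+\frac{h}{9b'}\le0.13\xi<\frac{\xi'}5.$$

The assumed inequalities therefore hold for every $k\ge1$. Hence $\xi_k\to0$, and

$$b_\infty\ge\frac{54}{55}\left(1-\frac{0.0024\,(5/6)^2}{1-0.91^2}\right)>0.97.$$

The iterates converge to a point $(0,\bar x)$ with $\bar x>9.7$, although the minimizer is the origin.

## 7 Conclusions

For $0<\rho\le1$, the pole in (1.2) can turn the direction update into a power iteration and stop the method at a nonstationary point. On nonscalar strongly convex quadratics, this is possible from almost every starting point, however small the positive line search tolerance. For $\rho=1$, simple eigenvalues and eventually constant errors, $\tau_c$ is the threshold for stable failure. We have not treated the boundary case $\tau=\tau_c$ or the threshold for $\rho<1$.

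A safeguard removes the difficulty on strongly convex functions with Lipschitz gradient. Fix $c\in(0,1)$, and omit the last term of (2.1) whenever $|g_{k+1}^Ty_k|<c\|g_{k+1}\|\|y_k\|$. Under (1.1), sufficient descent is retained and $\|d_k\|=O(\|g_k\|)$, so Zoutendijk's theorem gives convergence.
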